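\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Accelerated Backward Forward Method\\ with a Nonconvex Smooth Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated backward forward method for minimizing $f+g$ evaluates $\nabla f$ at points where it has just produced a subgradient of $g$. We ask whether this allows the convexity of $g$ to compensate for a nonconvex $f$, and find a sharp threshold. If $f+\rho g$ is convex for some $\rho<1$, the unmodified method keeps the rate $\mathcal O(1/k^2)$ and its iterates converge weakly. If only $f+g$ is convex, the worst-case rate is $\Theta(1/k)$, and the iterates can tend to infinity in the plane. We determine the worst case throughout the transition, up to constant factors, in terms of $k$, $\rho$, the step size and the negative curvature of $f$. When $f+\rho g$ is strongly convex, we obtain a linear rate.
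\end{abstract}

\section{Introduction}
We work in a real Hilbert space $H$, where we study the composite problem
\begin{equation}\label{Problem}
\min_{x\in H} F(x)=f(x)+g(x).
\end{equation}
The function $g:H\to\R\cup\{\infty\}$ is proper, lower-semicontinuous and convex. The function $f:H\to\R$ is differentiable, possibly nonconvex, and satisfies
\begin{equation}\label{U}
f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+\frac L2\|u-x\|^2\qquad\text{for all }x,u\in\dom g,
\end{equation}
for some $L>0$. This one-sided condition is weaker than $L$-smoothness, by which we mean that $\nabla f$ is $L$-Lipschitz. The set $\mathcal S=\argmin F$ is supposed nonempty, $F^*$ is the optimal value, and $s\in\left(0,\frac1L\right]$ is a step size.

For convex $f$, the standard accelerated scheme for \eqref{Problem} is that of Beck and Teboulle \cite{BT}:
\begin{equation}\label{FISTA}\tag{FISTA}
\left\{\begin{aligned}
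y_{k+1}&=\prox_{sg}\left(x_k-s\nabla f(x_k)\right),\\
x_{k+1}&=y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k).
\end{aligned}\right.
\end{equation}
Taylor, Hendrickx and Glineur \cite[Algorithm FPGM2]{THG} moved the proximal step after the extrapolation, which gives the accelerated backward forward method:
\begin{equation}\label{ABF}\tag{ABF}
\left\{\begin{aligned}
y_{k+1}&=x_k-s\nabla f(x_k),\\
z_{k+1}&=y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k)+\tfrac{\lambda_{k+1}s}{\gamma_k}(z_k-x_k),\\
x_{k+1}&=\prox_{\gamma_{k+1}g}(z_{k+1}),
\end{aligned}\right.
\end{equation}
with $\gamma_{k+1}=(1+\lambda_{k+1})s$. Wang and Peypouquet \cite{WP} proved that \eqref{ABF} shares three guarantees with \eqref{FISTA}: the rate $\mathcal O(1/k^2)$, weak convergence of the iterates, and an accelerated linear rate under strong convexity. Their proofs use the interpolation inequality for functions that are convex and $L$-smooth on all of $H$.

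The two methods nevertheless collect different information. In \eqref{ABF}, the gradient of $f$ is taken at a proximal point, where a subgradient of $g$ is also known. This suggests a question: \emph{how much of the convexity required of $f$ can be supplied by $g$?} We measure this by the condition
\begin{equation}\label{C}\tag{$\mathrm C_\rho$}
f+\rho g\ \text{ is convex on }\dom g,\qquad \rho\in[0,1].
\end{equation}
It becomes weaker as $\rho$ increases, and for $\rho=1$ it only says that \eqref{Problem} is a convex problem.

Earlier work on nonconvex $f$ concerns other algorithms. Accelerated proximal gradient methods have been modified so as to approach stationary points \cite{GL,LL,Sim}. If $g$ is strongly convex with a known modulus that offsets the weak convexity of $f$, a quadratic can be moved from one term to the other; see \cite{Ushiyama} for a direct treatment. Condition \eqref{C} does not require $g$ to be strongly convex. The closest result is due to Kovalev, Beznosikov, Borodich, Gasnikov and Scutari \cite{Kovalev}. For a convex sum with Lipschitz gradients, their extragradient scheme, which is related to \cite{MS}, attains $\mathcal O(1/k^2)$ with two evaluations of $\nabla f$ per iteration. Finally, in the language of \cite{BBT,LFN}, \eqref{U} makes $F$ smooth relative to $g+\frac L2\|\cdot\|^2$, and \eqref{C} makes it $(1-\rho)$-strongly convex relative to $g$. The two reference functions differ, so that theory gives the rate $\mathcal O(1/k)$, which relative smoothness alone does not allow one to improve \cite{Dragomir}.

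In this paper, we answer the question for \eqref{ABF} with its usual parameters. Over the problems satisfying \eqref{C} in which $f$ is $L$-smooth and $f+\frac\ell2\|\cdot\|^2$ is convex, we show that the worst value of $F(x_k)-F^*$ has the exact order
\begin{equation}\label{E: order}
\frac{\dist(x_0,\mathcal S)^2}{k^2}\left(\frac1s+\ell\min\left\{k,\frac1{1-\rho}\right\}\right).
\end{equation}
Thus acceleration holds for every $\rho<1$, with one gradient per iteration and no knowledge of $\rho$ or $\ell$. It holds even under \eqref{U} alone, a setting not covered by \cite{Kovalev,Ushiyama,WP}. For $\rho\le\frac{\sqrt5-1}2$, the energy estimate loses no constant factor. The iterates converge weakly for every $\rho<1$, and stronger damping gives the rate $o(1/k^2)$. At $\rho=1$, the method still minimizes $F$, but it is slower than the scheme of \cite{Kovalev} and its iterates can diverge.

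Section \ref{Sec: auxiliary} introduces an auxiliary feasible sequence, and Section \ref{Sec: estimations} derives the one-step estimations. The convergence rate is proved in Section \ref{Sec: rate}, and its sharpness in Section \ref{Sec: sharp}. Section \ref{Sec: iterates} deals with the iterates, and Section \ref{Sec: SC} with strong convexity. Conclusions are drawn in Section \ref{Sec: conclusions}. For comparison only, the Appendix gives an example showing that \eqref{C} does not suffice for \eqref{FISTA}.

\section{An auxiliary sequence and its properties}\label{Sec: auxiliary}
Let $\lambda_k\in[0,1]$ for all $k\ge1$, and initialize \eqref{ABF} with $\gamma_0=s$, $y_0=z_0$ and $x_0=\prox_{sg}(z_0)$. Define
$$ v_k=\frac{z_k-x_k}{\gamma_k}\in\partial g(x_k),\qquad w_k=y_k-sv_k,\qquad G_k=\nabla f(x_k)+v_{k+1}, $$
so that $w_0=x_0$. If $\lambda_1=0$, the sequence $(x_k)$ depends on $x_0$ alone. In that case we allow any $x_0\in\dom g$, put $w_0=x_0$, and never use $v_0$.

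Substituting the second line of \eqref{ABF} into $x_{k+1}=z_{k+1}-(1+\lambda_{k+1})sv_{k+1}$, we get
\begin{equation}\label{E: w}
w_{k+1}=x_k-sG_k,\qquad x_{k+1}=w_{k+1}+\lambda_{k+1}(w_{k+1}-w_k),\qquad k\ge0.
\end{equation}
In particular, $w_{k+1}$ is a convex combination of $x_{k+1}$ and $w_k$. By induction, $w_k\in\dom g$, and
$$ J_k:=g(x_k)+\lambda_kg(w_{k-1})-(1+\lambda_k)g(w_k)\ge0,\qquad k\ge1. $$
Averages of proximal points play a similar role in the feasible accelerated schemes of Auslender and Teboulle \cite{AT} and Tseng \cite{Tseng}.

For $u\in\dom g$, consider the linearization errors
$$ \psi_k(u)=f(u)-f(x_k)-\langle\nabla f(x_k),u-x_k\rangle,\qquad
\eta_k(u)=g(u)-g(x_k)-\langle v_k,u-x_k\rangle\ge0. $$
Their values at a minimizer appear in the energy of \cite{WP}. Here $\psi_k$ may be negative. Since $\eta_k-g$ is affine and $\eta_k(x_k)=0$, we have
\begin{equation}\label{E: J}
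\lambda_k\eta_k(w_{k-1})=(1+\lambda_k)\eta_k(w_k)+J_k,\qquad k\ge1.
\end{equation}
The next lemma uses the fact that both errors are centered at the same point.

\begin{lemma}\label{Lem: borrow}
If $f+\rho g-\frac\mu2\|\cdot\|^2$ is convex on $\dom g$, where $\rho,\mu\ge0$, then
$\psi_k(u)+\rho\eta_k(u)\ge\frac\mu2\|u-x_k\|^2$ for every $u\in\dom g$.
\end{lemma}

\begin{proof}
The function $\Phi=\psi_k+\rho\eta_k-\frac\mu2\|\cdot-x_k\|^2$ is convex on $\dom g$ and vanishes at $x_k$. Hence $\Phi(u)\ge\frac1\tau\Phi(x_k+\tau(u-x_k))$ for $\tau\in(0,1]$. At this last point, $\eta_k$ is nonnegative and the other two terms of $\Phi$ are $o(\tau)$. Let $\tau\to0$.
\end{proof}

\begin{remark}
Condition \eqref{C} holds with $\rho<1$ in the following situations.
\begin{enumerate}
\item If $f$ is convex on $\dom g$ only, take $\rho=0$.
\item If $F$ is $\mu$-strongly convex and $f+\frac\ell2\|\cdot\|^2$ is convex, take $\rho=\frac{\ell}{\ell+\mu}$, since $f+\rho g=\rho F+(1-\rho)f$.
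\item Let $F=\phi+h$, where $\phi$ and $h$ are convex and differentiable, and $\frac L2\|\cdot\|^2+\kappa h-\phi$ is convex for some $\kappa\ge0$. Then $f=\phi-\kappa h$ and $g=(1+\kappa)h$ satisfy \eqref{U}, and \eqref{C} with $\rho=\frac\kappa{1+\kappa}$. None of the gradients need be Lipschitz.
\end{enumerate}
\end{remark}

\section{Estimations for one iteration}\label{Sec: estimations}
From now on, we write $\delta_k=F(w_k)-F^*\ge0$ and $d_k=w_k-w_{k-1}$. The following result uses no convexity of $f$ or $F$.

\begin{proposition}\label{Prop: step}
Let $x^*\in\mathcal S$, $k\ge0$ and $\alpha\in[0,1]$, and set $c=(1-\alpha)w_k+\alpha x^*$. Then
\begin{equation}\label{E: step}
\begin{aligned}
&\delta_{k+1}+\frac1{2s}\|w_{k+1}-c\|^2+\alpha\eta_{k+1}(x^*)+(1-\alpha)\eta_{k+1}(w_k)-\eta_{k+1}(w_{k+1})\\
&\qquad\le(1-\alpha)\delta_k+\frac1{2s}\|x_k-c\|^2-\alpha\psi_k(x^*)-(1-\alpha)\psi_k(w_k).
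\end{aligned}
\end{equation}
Moreover, for $k\ge1$,
\begin{equation}\label{E: x_from_w}
F(x_k)-F^*\le2\delta_k+J_k+\frac1s\|d_k\|^2.
\end{equation}
\end{proposition}

\begin{proof}
Since $x_k-w_{k+1}=sG_k$, we have
\begin{equation}\label{E: three}
\langle G_k,w_{k+1}-c\rangle=\frac1{2s}\left(\|x_k-c\|^2-\|w_{k+1}-c\|^2-\|w_{k+1}-x_k\|^2\right).
\end{equation}
For $u\in\dom g$, the definitions of $\psi_k$ and $\eta_{k+1}$ give
$$ \langle G_k,w_{k+1}-u\rangle=F(w_{k+1})-F(u)+\psi_k(u)-\psi_k(w_{k+1})+\eta_{k+1}(u)-\eta_{k+1}(w_{k+1}). $$
Add the cases $u=w_k$ and $u=x^*$ with weights $1-\alpha$ and $\alpha$, and compare with \eqref{E: three}. By \eqref{U}, we have $\psi_k(w_{k+1})\le\frac1{2s}\|w_{k+1}-x_k\|^2$, and \eqref{E: step} follows.

Next, apply \eqref{U} at $x=w_k$, with $u=x_k=w_k+\lambda_kd_k$ and with $u=w_{k-1}=w_k-d_k$. This yields
$$ f(x_k)+\lambda_kf(w_{k-1})\le(1+\lambda_k)f(w_k)+\frac L2(\lambda_k^2+\lambda_k)\|d_k\|^2. $$
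Adding the definition of $J_k$, we obtain
$F(x_k)-F^*+\lambda_k\delta_{k-1}\le(1+\lambda_k)\delta_k+J_k+L\|d_k\|^2$, which implies \eqref{E: x_from_w}.
\end{proof}

\section{Convergence rate for convex sums}\label{Sec: rate}
In Sections \ref{Sec: rate}--\ref{Sec: iterates}, we use the parameters of \cite{WP}. For a fixed $m\in(0,1]$, these are
\begin{equation}\label{E: t}
t_0=1,\qquad t_k=\frac{m+\sqrt{m^2+4t_{k-1}^2}}2,\qquad\lambda_{k+1}=\frac{t_k-1}{t_{k+1}}.
\end{equation}
Note that $\lambda_1=0$. From $t_k^2-t_{k-1}^2=mt_k$, we deduce that
$$ \frac m2\le t_k-t_{k-1}\le1\qquad\text{and}\qquad\frac m2(k+2)\le t_k\le k+1. $$
By \eqref{E: t}, the ratio $t_k/t_{k-1}$ decreases to $1$ from its first value $t_1\le\frac{1+\sqrt5}2$. We use the conventions $0^0=1$ and $\frac1{1-\rho}=\infty$ for $\rho=1$.

\begin{theorem}\label{Thm: rate}
Assume \eqref{C}, and run \eqref{ABF} with the parameters \eqref{E: t} from $x_0\in\dom g$. Given $x^*\in\mathcal S$, set
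$$ \Delta_0=\frac1{2s}\|x_0-x^*\|^2-\psi_0(x^*),\qquad M_k=\max_{0\le j\le k}\rho^jt_j,\qquad\tau_k=\min\left\{t_k,\frac1{1-\rho}\right\}. $$
Then, for all $k\ge0$,
\begin{equation}\label{E: rate}
F(w_{k+1})-F^*\le\frac{M_k\Delta_0}{t_k^2},\qquad
F(x_{k+1})-F^*\le\frac{8M_k\Delta_0}{t_k^2},\qquad
\|x_{k+1}-x^*\|^2\le2sM_k\Delta_0.
\end{equation}
We always have $M_k\le\tau_k$, and $M_k=1$ if $\rho\le\frac{\sqrt5-1}2$. If, in addition, $f+\frac\ell2\|\cdot\|^2$ is convex on $\dom g$ for some $\ell\in[0,L]$, then \eqref{E: rate} also holds with $e^2(1+2s\ell\tau_k)$ in place of $M_k$.
\end{theorem}

\begin{remark}
If $f$ is $L$-smooth, then $\Delta_0\le\frac1s\|x_0-x^*\|^2$. If $f$ is convex on $\dom g$, the first bound in \eqref{E: rate} is at most $\frac{\|x_0-x^*\|^2}{2st_k^2}$, the classical bound for \eqref{FISTA}. Computing $w_k$ requires no further gradient or proximal step.
\end{remark}

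To define the energy, let $\xi_k=t_kx_k-(t_k-1)w_k$. By \eqref{E: w},
\begin{equation}\label{E: xi}
\xi_0=x_0,\qquad\xi_{k+1}=t_kw_{k+1}-(t_k-1)w_k=\xi_k-st_kG_k.
\end{equation}
Set
$$ P_k=\psi_k(x^*)+(t_k-1)\psi_k(w_k),\qquad Q_k=\eta_k(x^*)+(t_k-1)\eta_k(w_k). $$
For $k\ge1$, Lemma \ref{Lem: borrow} gives $-P_k\le\rho Q_k$. The energy is
\begin{equation}\label{E: E}
E_k=t_{k-1}^2\delta_k+\frac1{2s}\|\xi_k-x^*\|^2+t_{k-1}Q_k+t_{k-1}t_kJ_k,\qquad k\ge1.
\end{equation}
Its four terms are nonnegative. We write $\bar E_k=\max_{1\le j\le k}E_j$.

\begin{remark}\label{Rem: hull}
We have $w_1=\xi_1$, $w_{k+1}=\left(1-\frac1{t_k}\right)w_k+\frac1{t_k}\xi_{k+1}$ and $x_k=\left(1-\frac1{t_k}\right)w_k+\frac1{t_k}\xi_k$. For $k\ge1$, the points $w_k$ and $x_k$ therefore belong to $\conv\{\xi_1,\dots,\xi_k\}$, which lies in the closed ball with center $x^*$ and radius $(2s\bar E_k)^{1/2}$.
\end{remark}

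\subsection{Proof of Theorem \ref{Thm: rate}}
Take $\alpha=1/t_k$ in \eqref{E: step} and multiply by $t_k^2$. Here $t_k(w_{k+1}-c)=\xi_{k+1}-x^*$ and $t_k(x_k-c)=\xi_k-x^*$. Also, \eqref{E: J} at index $k+1$, multiplied by $t_{k+1}$, reads
$$ (t_k-1)\eta_{k+1}(w_k)-t_k\eta_{k+1}(w_{k+1})=(t_{k+1}-1)\eta_{k+1}(w_{k+1})+t_{k+1}J_{k+1}. $$
We arrive at
$$ E_{k+1}\le t_k(t_k-1)\delta_k+\frac1{2s}\|\xi_k-x^*\|^2-t_kP_k. $$
For $k=0$, this says that $E_1\le\Delta_0$. For $k\ge1$, the identity $t_k(t_k-1)=t_{k-1}^2-(1-m)t_k$ turns it into
\begin{equation}\label{E: diff}
E_{k+1}\le E_k-(1-m)t_k\delta_k-t_{k-1}t_kJ_k-t_{k-1}Q_k-t_kP_k.
\end{equation}
The error of $g$ has weight $t_{k-1}$, whereas that of $f$ has the slightly larger weight $t_k$. This mismatch produces the threshold at $\rho=1$. Using $-P_k\le\rho Q_k$ and $0\le t_{k-1}Q_k\le E_k$, we get
\begin{equation}\label{E: growth}
\bar E_{k+1}\le\max\left\{1,\frac{\rho t_k}{t_{k-1}}\right\}\bar E_k,\qquad k\ge1.
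\end{equation}
Since $\rho t_j/t_{j-1}$ is nonincreasing in $j$, the product of the first $k$ factors equals $M_k$. Hence $\bar E_{k+1}\le M_k\Delta_0$. All the factors equal $1$ if $\rho\le\frac{\sqrt5-1}2$. In general, $\rho^jt_j\le\rho^j(j+1)\le\sum_{i=0}^j\rho^i$, which together with $M_k\le t_k$ gives $M_k\le\tau_k$.

The first and third bounds in \eqref{E: rate} now follow from \eqref{E: E} and Remark \ref{Rem: hull}. The second is immediate for $k=0$, because $x_1=w_1$. For $k\ge1$, we use \eqref{E: x_from_w} and $t_kd_{k+1}=\xi_{k+1}-w_k$ to obtain
\begin{align*}
t_k^2\left(F(x_{k+1})-F^*\right)
&\le2t_k^2\delta_{k+1}+t_k^2J_{k+1}+\frac2s\|\xi_{k+1}-x^*\|^2+\frac2s\|w_k-x^*\|^2\\
&\le4E_{k+1}+4\bar E_k\le8\bar E_{k+1}.
\end{align*}

For the last assertion, it suffices to prove that $\bar E_{k+1}\le e^2(1+2\sigma\tau_k)\Delta_0$, where $\sigma=s\ell\le1$. We now have $-\psi_j(u)\le\frac\ell2\|u-x_j\|^2$. Since $x_j-w_j=(\xi_j-w_j)/t_j$ and $(t_j-1)/t_j^2\le\frac14$, Remark \ref{Rem: hull} gives
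$$ -P_j\le\frac\ell2\left(2s\bar E_j+\frac{t_j-1}{t_j^2}\,8s\bar E_j\right)\le2\sigma\bar E_j,\qquad j\ge1. $$
As $P_j+Q_j\ge0$, inequality \eqref{E: diff} implies $E_{j+1}\le E_j-(t_j-t_{j-1})P_j$, whence
\begin{equation}\label{E: growth2}
\bar E_{j+1}\le e^{2\sigma(t_j-t_{j-1})}\bar E_j.
\end{equation}
Let $k_1\le k$ be the largest index with $t_{k_1}\le\tau_k$, and let $k_0\le k_1$ be the largest index with $\sigma t_{k_0}\le1$. Both exist, because $t_0=1$. We split the steps from $\bar E_j$ to $\bar E_{j+1}$ into three groups.
\begin{itemize}
\item By \eqref{E: growth2}, the steps $1\le j\le k_0$ contribute a factor of at most $e^2$.
\item If $k_0<k_1$, then $t_{k_0}\ge\frac12t_{k_0+1}>\frac1{2\sigma}$. By \eqref{E: growth}, the steps $k_0<j\le k_1$ contribute at most $t_{k_1}/t_{k_0}\le2\sigma\tau_k$.
\item If $k_1<j\le k$, then $t_j>\frac1{1-\rho}$, so that $\rho t_j\le t_j-1\le t_{j-1}$. The factor in \eqref{E: growth} is then $1$.
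\end{itemize}
Multiplying the three contributions completes the proof.\hfill$\square$

\section{Sharpness of the convergence rate}\label{Sec: sharp}
Fix $\rho\in[0,1]$, $\ell\in[0,L]$ and $N\ge1$. Let $\mathcal W_N$ be the supremum of
$$ \frac{F(x_N)-F^*}{\dist(x_0,\mathcal S)^2} $$
over all spaces $H$, all problems \eqref{Problem} satisfying \eqref{C} in which $f$ is $L$-smooth and $f+\frac\ell2\|\cdot\|^2$ is convex, and all $x_0\in\dom g\setminus\mathcal S$.

\begin{theorem}\label{Thm: sharp}
For \eqref{ABF} with the parameters \eqref{E: t}, we have
$$ \frac{m^2}{10^5}\,B_N\le\mathcal W_N\le\frac{500}{m^2}\,B_N,\qquad\text{where}\quad
B_N=\frac1{N^2}\left(\frac1s+\ell\min\left\{N,\frac1{1-\rho}\right\}\right). $$
The lower bound already holds with $H=\R^2$.
\end{theorem}

We prepare the proof with two lemmas.

\begin{lemma}\label{Lem: h}
With the parameters \eqref{E: t}, we have $x_k=x_0-s\sum_{i<k}h_{k,i}G_i$. The coefficients $h_{k,i}$ are nonnegative, nondecreasing in $k$, and satisfy
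$\frac{m}{12}k^2\le\sum_{i<k}h_{k,i}\le k^2$.
\end{lemma}

\begin{proof}
By \eqref{E: xi}, $\xi_k=x_0-s\sum_{i<k}t_iG_i$. The recursions in Remark \ref{Rem: hull} then give the representation, with
$$ h_{k,i}=t_i\left(1-\prod_{j=i}^k\left(1-\frac1{t_j}\right)\right). $$
These numbers are nondecreasing in $k$ and lie in $[0,i+1]$, which proves the upper bound. Since $t_j\le j+1$, the product is at most $i/k$. Therefore,
$$ \sum_{i<k}h_{k,i}\ge\frac m{2k}\sum_{i<k}(i+1)(k-i)=\frac m{12}(k+1)(k+2).\qedhere $$
\end{proof}

The second lemma shows that curvature which cancels in $f+g$ still acts on the algorithm, as friction. In $\R^2$, write $x_k=(a_k,b_k)$, and let $r_k$ be the first coordinate of $w_k-x_k$. Thus $r_0=0$.

\begin{lemma}\label{Lem: friction}
Let $(\lambda_k)\subset[0,1]$ be arbitrary, let $\ell>0$, and set $\sigma=s\ell$ and $\hat a_k=a_k-r_k/\sigma$. Suppose that the first coordinate of $G_k$ is $\ell(a_{k+1}-a_k)+\varphi_k$, and that $\varphi_k\ge0$ and $r_k\ge0$. Then
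$$ 0\le r_{k+1}\le\frac{(1+\sigma)r_k+s\varphi_k}{1+2\sigma}\qquad\text{and}\qquad
a_k\ge a_{k+1}\ge\hat a_{k+1}\ge\hat a_k-\frac{\varphi_k}\ell. $$
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{k+1}$, and let $u$ be the first coordinate of $w_k-w_{k+1}$. By \eqref{E: w},
$$ r_{k+1}=\lambda u,\qquad a_k-a_{k+1}=(1+\lambda)u-r_k,\qquad u-r_k=s\varphi_k-\sigma(a_k-a_{k+1}). $$
It follows that $(1+\sigma+\sigma\lambda)u=(1+\sigma)r_k+s\varphi_k\ge0$. The bounds on $r_{k+1}$ come from $\frac{\lambda}{1+\sigma+\sigma\lambda}\le\frac1{1+2\sigma}$, and they imply $a_{k+1}\ge\hat a_{k+1}$. Since $(1+\lambda)(1+\sigma)\ge1+\sigma+\sigma\lambda$, we have $(1+\lambda)u\ge r_k$, which means that $a_k\ge a_{k+1}$. Finally, $\sigma(\hat a_k-\hat a_{k+1})=s\varphi_k-(1-\lambda)u\le s\varphi_k$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm: sharp}}
For the upper bound, apply the last part of Theorem \ref{Thm: rate} with $k=N-1$ and $x^*$ the projection of $x_0$ onto $\mathcal S$. We have $\frac m2N\le t_{N-1}\le N$ and $\Delta_0\le\frac1s\|x_0-x^*\|^2$. This gives $\mathcal W_N\le64e^2m^{-2}B_N$, and $64e^2<500$.

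For the lower bound, write $b_+=\max\{b,0\}$. First take $f=0$, $g(a,b)=\frac{b_+}{2sN^2}$ and $x_0=(0,1)$. Lemma \ref{Lem: h} gives $b_N\ge\frac12$, so that
\begin{equation}\label{E: low1}
\frac1{sN^2}\le4\mathcal W_N.
\end{equation}
It remains to prove that
\begin{equation}\label{E: low2}
\frac\ell{N^2}\min\left\{N,\frac1{1-\rho}\right\}\le\frac{73728}{m^2}\,\mathcal W_N.
\end{equation}
If $\ell=0$ or $\rho<\frac34$, this follows from \eqref{E: low1}, since $\ell\le\frac1s$. Otherwise, let
$$ n=\min\left\{N,\left\lfloor\frac1{4(1-\rho)}\right\rfloor\right\}\ge\frac18\min\left\{N,\frac1{1-\rho}\right\}, $$
and set
$$ \kappa=\frac\ell{4n},\qquad\varepsilon=\frac1{\sqrt{s\ell n}},\qquad A=\frac m{48}\sqrt{s\ell n},\qquad c=\frac A{2sN^2}. $$
Consider
$$ f(a,b)=-\frac{\ell-\kappa}2a^2,\qquad g(a,b)=\frac\ell2a^2+\kappa(a-\varepsilon b)_++cb_+,\qquad x_0=(1,0). $$
The function $f$ has the required curvature bounds, and \eqref{C} holds because $\kappa\ge(1-\rho)\ell$. We have $F^*=0$ and $\mathcal S=\{(0,0)\}$. The idea is that friction keeps $a_k$ large for $n$ steps, during which the term $\kappa(a-\varepsilon b)_+$ pushes $b_k$ away from $0$.

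There are $\nu_{k+1},\nu'_{k+1}\in[0,1]$, with $\nu_{k+1}=1$ whenever $a_{k+1}>\varepsilon b_{k+1}$, such that
$$ G_k=\big(\ell(a_{k+1}-a_k)+\varphi_k,\ -\kappa\varepsilon\nu_{k+1}+c\nu'_{k+1}\big),\qquad\varphi_k=\kappa(a_k+\nu_{k+1}). $$
If $a_k\in[0,1]$, then $\varphi_k\in[0,2\kappa]$. By induction, Lemma \ref{Lem: friction} gives $r_k\ge0$ and
$$ 1\ge a_k\ge\hat a_k\ge1-\frac k{2n}\ge\frac12,\qquad0\le k\le n. $$
For the same indices, Lemma \ref{Lem: h} gives $\varepsilon b_k\le s\kappa\varepsilon^2n^2=\frac14$. Hence $\nu_1=\dots=\nu_n=1$. Using Lemma \ref{Lem: h} again, we find
$$ b_N\ge s\kappa\varepsilon\sum_{i<n}h_{n,i}-scN^2\ge A-\frac A2=\frac A2. $$
Consequently, $F(x_N)\ge cb_N\ge\frac{A^2}{4sN^2}=\frac{m^2\ell n}{9216N^2}$, which proves \eqref{E: low2}.\hfill$\square$

\begin{remark}
At $\rho=1$, no choice of the momentum in $[0,1]$ restores acceleration. Take $f=-\frac\ell2a^2$, $g=\frac\ell2a^2+\frac\ell{2N}a_+$ and $a_0=1$. Lemma \ref{Lem: friction} gives $a_N\ge\frac12$, and so $F(x_N)-F^*\ge\frac\ell{4N}$. This holds for every $s$ and every $(\lambda_k)\subset[0,1]$, even if the latter is chosen adaptively.
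\end{remark}

\section{Convergence and divergence of the iterates}\label{Sec: iterates}

\subsection{Weak convergence below the threshold}
Once the additional terms in \eqref{E: E} are shown to be summable, we can follow known arguments. The proof of weak convergence is adapted from Jang and Ryu \cite{JR} and Bo\c t, Fadili and Nguyen \cite{BFN}, as in \cite{WP}. The proof of the improved rate is adapted from Attouch and Peypouquet \cite{AP}.

\begin{lemma}[Lemma A.4 in \cite{BCCH}]\label{Lem: limit}
Suppose that $\zeta_k>0$ and $\sum_k1/\zeta_k=\infty$. If $(u_k)$ is a real sequence and $u_{k+1}+\zeta_k(u_{k+1}-u_k)$ has a finite limit, then $u_k$ tends to the same limit.
\end{lemma}

\begin{theorem}\label{Thm: weak}
In the setting of Theorem \ref{Thm: rate}, let $\rho<1$. Then $x_k$ and $w_k$ converge weakly to the same point of $\mathcal S$. If also $m<1$, then $F(x_k)-F^*=o(1/k^2)$.
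\end{theorem}

\begin{proof}
For large $k$, we have $t_{k-1}-\rho t_k\ge\frac{1-\rho}2t_{k-1}$, and \eqref{E: diff} gives
$$ E_{k+1}+(1-m)t_k\delta_k+t_{k-1}t_kJ_k+\frac{1-\rho}2t_{k-1}Q_k\le E_k. $$
Thus $E_k$ converges, and
\begin{equation}\label{E: sums}
\sum_k\big[(1-m)t_k\delta_k+t_{k-1}t_kJ_k+t_{k-1}Q_k\big]<\infty.
\end{equation}
It follows that $t_{k-1}^2\delta_k+\frac1{2s}\|\xi_k-x^*\|^2$ converges for every $x^*\in\mathcal S$.

By Remark \ref{Rem: hull}, $(\xi_k)$ and $(w_k)$ are bounded, so $x_k-w_k=(\xi_k-w_k)/t_k\to0$. The function $F$ is convex and lower-semicontinuous, and $\delta_k\to0$. Hence the weak cluster points of $(w_k)$ belong to $\mathcal S$. Let $x'$ and $x''$ be two of them. Subtracting the two convergent expressions associated with $x'$ and $x''$, we see that $\langle\xi_k,x'-x''\rangle$ converges. For $u_k=\langle w_k,x'-x''\rangle$, equation \eqref{E: xi} gives
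$$ u_{k+1}+(t_k-1)(u_{k+1}-u_k)=\langle\xi_{k+1},x'-x''\rangle. $$
By Lemma \ref{Lem: limit}, applied from $k=1$ onward, $u_k$ converges. Its limit equals both $\langle x',x'-x''\rangle$ and $\langle x'',x'-x''\rangle$, so $x'=x''$. This proves weak convergence.

Now let $m<1$, and set $U_k=t_{k-1}^2\left(\delta_k+\frac1{2s}\|d_k\|^2\right)$. We use \eqref{E: step} with $\alpha=0$ and $k\ge1$. By \eqref{E: J}, $\eta_{k+1}(w_k)\ge\eta_{k+1}(w_{k+1})$. By Lemma \ref{Lem: borrow}, $-\psi_k(w_k)\le Q_k/(t_k-1)$. Multiplying by $t_k^2$, and noting that $t_k^2\lambda_k^2=(t_{k-1}-1)^2\le t_{k-1}^2-t_{k-1}$, we obtain
$$ U_{k+1}+\frac{t_{k-1}}{2s}\|d_k\|^2\le U_k+mt_k\delta_k+\frac{t_k^2}{t_k-1}Q_k. $$
The last two terms are summable by \eqref{E: sums}. Hence $U_k$ converges and $\sum_kt_{k-1}\|d_k\|^2<\infty$. Together with \eqref{E: sums}, this shows that $\sum_kU_k/t_{k-1}<\infty$, which forces $U_k\to0$. By \eqref{E: x_from_w},
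$$ t_{k-1}^2\left(F(x_k)-F^*\right)\le2U_k+t_{k-1}^2J_k\to0.\qedhere $$
\end{proof}

\subsection{Divergence at the threshold}
For $\rho=1$, Theorem \ref{Thm: rate} gives $F(x_k)-F^*=\mathcal O(1/k)$ and $\|x_k\|=\mathcal O(\sqrt k)$. Neither exponent can be improved, even if the problem is fixed and $k\to\infty$.

\begin{theorem}\label{Thm: diverge}
Let $\ell\in(0,L]$ and $\varepsilon\in\left(0,\frac12\right)$, and consider $f(a,b)=-\frac\ell2a^2$ on $\R^2$. There exist a proper, lower-semicontinuous, convex function $g$, a point $x_0$ and a constant $c>0$ such that $F$ is convex, $\mathcal S\ne\emptyset$, and \eqref{ABF} with the parameters \eqref{E: t} satisfies
$$ \|x_k\|\ge c\,k^{1/2-\varepsilon}\qquad\text{and}\qquad F(x_k)-F^*\ge c\,k^{-1-\varepsilon}\qquad\text{for all }k\ge1. $$
\end{theorem}

\begin{proof}
Set $\sigma=s\ell\le1$, $\beta=\varepsilon/2$, $p=2+2/\beta$ and $\kappa=\frac{\sigma\ell}{p2^{p+1}}$. Take $x_0=(1,1)$ and
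$$ g(a,b)=\frac\ell2a^2+\kappa\frac{a_+^p}{b^\beta}\quad\text{if }b\ge1,\qquad g(a,b)=\infty\quad\text{otherwise}. $$
The function $a_+^{1+\beta}b^{-\beta}$ is the perspective of $a_+^{1+\beta}$, so it is nonnegative and convex for $b>0$. The same is then true of $a_+^pb^{-\beta}$: it is obtained by substituting the convex function $a_+^{p/(1+\beta)}$ for the first argument, in which the perspective is nondecreasing. Thus $g$ and $F$ are convex, $F^*=0$ and $\mathcal S=\{a\le0,\ b\ge1\}$. Below, $C_1,C_2,\dots$ are positive constants independent of $k$.

Lemma \ref{Lem: friction} applies at every step, with $\varphi_k=\kappa p\,(a_{k+1})_+^{p-1}b_{k+1}^{-\beta}\ge0$. In particular, $(a_k)$ is nonincreasing and $\hat a_k\le a_k\le1$. We claim that $\hat a_k>0$ and $r_k\le\sigma\hat a_k$ for all $k$. This is true for $k=0$. If it holds for $k$, then $a_{k+1}\le a_k\le2\hat a_k$, so that $\varphi_k\le\frac{\sigma\ell}4\hat a_k^{p-1}$. The lemma gives
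\begin{equation}\label{E: ahat}
\hat a_{k+1}\ge\hat a_k\left(1-\frac\sigma4\hat a_k^{p-2}\right)\ge\left(1-\frac\sigma4\right)\hat a_k>0
\end{equation}
and, since $\sigma\le1$,
$$ r_{k+1}\le\frac{1+5\sigma/4}{1+2\sigma}\,\sigma\hat a_k\le\left(1-\frac\sigma4\right)\sigma\hat a_k\le\sigma\hat a_{k+1}. $$
The claim is proved. For $\tau\in\left[0,\frac14\right]$, we have $(1-\tau)^{2-p}\le1+C_1\tau$. Hence \eqref{E: ahat} implies $\hat a_{k+1}^{2-p}\le\hat a_k^{2-p}+C_1$. Since $\frac p{p-2}=1+\beta$, we conclude that
\begin{equation}\label{E: a_low}
a_k^p\ge\hat a_k^p\ge C_2k^{-1-\beta},\qquad k\ge1.
\end{equation}

The constraint $b\ge1$ contributes a nonpositive term to the second coordinate of $G_i$, which is therefore at most $-\kappa\beta a_{i+1}^pb_{i+1}^{-1-\beta}$. By Lemma \ref{Lem: h}, $(b_k)$ is nondecreasing. Using the monotonicity of both coordinates, the same lemma yields
$$ b_k\ge\frac{smk^2}{12}\,\kappa\beta\,a_k^pb_k^{-1-\beta}. $$
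With \eqref{E: a_low}, this gives $b_k^{2+\beta}\ge C_3k^{1-\beta}$. The first bound follows, since $\frac{1-\beta}{2+\beta}\ge\frac12-\beta$. Finally, Theorem \ref{Thm: rate} gives $b_k\le C_4\sqrt k$, so that $F(x_k)=\kappa a_k^pb_k^{-\beta}\ge C_5k^{-1-3\beta/2}$. This proves the second bound.
\end{proof}

\section{Convergence rate for strongly convex sums}\label{Sec: SC}
We turn to the constant momentum proposed in \cite{WP}, namely
\begin{equation}\label{E: SC}
\lambda_k=\lambda=\frac{1-\theta}{1+\theta},\qquad\theta=\sqrt{\mu s}\in(0,1].
\end{equation}
We keep the initialization $y_0=z_0$ of Section \ref{Sec: auxiliary}. It differs from that of \cite{WP}, and ensures that $w_0=x_0$ is feasible. In this section, we redefine
$$ \xi_k=x_k+\frac{x_k-w_k}\theta,\qquad Q_k=\theta\eta_k(x^*)+(1-\theta)\eta_k(w_k), $$
and, with $J_0=0$,
$$ E_k=\delta_k+\frac\mu2\|\xi_k-x^*\|^2+Q_k+J_k. $$

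\begin{theorem}\label{Thm: SC}
Let $f+\rho g$ be $\mu$-strongly convex on $\dom g$, with $\rho\in[0,1)$, and run \eqref{ABF} with the parameters \eqref{E: SC}. Set $q=\max\{1-\theta,\rho\}$. Then, for all $k\ge0$,
$$ F(w_k)-F^*\le q^kE_0\qquad\text{and}\qquad F(x_{k+1})-F^*\le8q^kE_0, $$
where $E_0=F(x_0)-F^*+\frac\mu2\|x_0-x^*\|^2+\theta\eta_0(x^*)$.
\end{theorem}

\begin{proof}
Take $\alpha=\theta$ in \eqref{E: step}. From \eqref{E: w}, we get
$$ w_{k+1}-c=\theta(\xi_{k+1}-x^*),\qquad x_k-c=\theta\big[(1-\theta)(\xi_k-x^*)+\theta(x_k-x^*)\big]. $$
By \eqref{E: J}, $(1-\theta)\eta_{k+1}(w_k)=2\eta_{k+1}(w_{k+1})+(1+\theta)J_{k+1}$. The left-hand side of \eqref{E: step} is therefore at least $E_{k+1}$. Using the convexity of $\|\cdot\|^2$, and then Lemma \ref{Lem: borrow}, we obtain
\begin{align*}
E_{k+1}&\le(1-\theta)\left(\delta_k+\frac\mu2\|\xi_k-x^*\|^2\right)+\frac{\theta\mu}2\|x_k-x^*\|^2-\theta\psi_k(x^*)-(1-\theta)\psi_k(w_k)\\
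&\le(1-\theta)\left(\delta_k+\frac\mu2\|\xi_k-x^*\|^2\right)+\rho Q_k\le qE_k.
\end{align*}
This proves the first bound. For the second, note that $d_{k+1}=\theta(\xi_{k+1}-w_k)$, and that $\frac\mu2\|w_k-x^*\|^2\le\delta_k$ because $F$ is $\mu$-strongly convex. Inequality \eqref{E: x_from_w} then gives
$$ F(x_{k+1})-F^*\le2\delta_{k+1}+J_{k+1}+2\mu\|\xi_{k+1}-x^*\|^2+4\delta_k\le4E_{k+1}+4E_k\le8q^kE_0.\qedhere $$
\end{proof}

\begin{remark}
The factor $1-\sqrt{\mu s}$ of \cite{WP} is thus preserved for all $\rho\le1-\sqrt{\mu s}$. Beyond this range, a slowdown does occur. Suppose that $\frac\mu L\le1-\rho<\frac\theta2$, and take $f(x)=-\frac L2x^2$ and $g(x)=\frac\kappa2x^2$ on $\R$, with $\kappa=(L+\mu)/\rho$. By \eqref{E: w}, $(w_k)$ solves a linear recurrence with $w_{-1}:=w_0$ and characteristic polynomial
$$ \chi(r)=(r-1)(r-\lambda)+s(\kappa r-L)\big((1+\lambda)r-\lambda\big). $$
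Since $\lambda<2\rho-1\le L/\kappa<1$, we have $\chi(L/\kappa)<0<\chi(1)$. Also $\chi(0)\ge0$, so the roots satisfy $0\le r_-<L/\kappa<r_+<1$. If $w_0\ne0$, the root $r_+$ is present in the solution, because $w_0\ne r_-w_{-1}$. Hence $\delta_k$ decays more slowly than $\big(1-2(1-\rho)\big)^{2k}$.
\end{remark}

\section{Conclusions}\label{Sec: conclusions}
In \eqref{ABF}, any fraction $\rho<1$ of the convexity of $g$ can compensate for a nonconvex smooth part, without loss of the rate $\mathcal O(1/k^2)$ or of weak convergence. The cost in the worst case is given, up to constants, by \eqref{E: order}. If only $f+g$ is convex, the worst-case rate is $\Theta(1/k)$ and the iterates may be unbounded. When $f+\rho g$ is $\mu$-strongly convex, the function values converge linearly with factor $\max\{1-\sqrt{\mu s},\rho\}$.

\appendix
\section{Comparison with FISTA}
The example below is not used in the preceding proofs, and we claim no novelty for the phenomenon. Cycles on regular polygons were used for the heavy ball method in \cite{GTD}. Let $(\lambda_k)\subset[0,1]$ tend to $1$. For any $s$, we construct an $L$-smooth function $f$ that vanishes on $\dom g$, so that \eqref{C} holds with $\rho=0$, and for which the values $F(y_k)$ in \eqref{FISTA} do not converge.

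Identify $\R^3$ with $\mathbb C\times\R$. For $n\ge6$, let $\omega=e^{2\pi i/n}$ and $\varepsilon=|1-\omega|\le1$, and set
$$ V_j=(\omega^j,0),\qquad D=(\bar\omega-1,1),\qquad C=\conv\{V_j\}+\R_+D,\qquad N_j=(\varepsilon^2\omega^j,-2\varepsilon^3). $$
The vector $N_j$ has a negative inner product with $D$ and with each nonzero $V_l-V_j$. It is therefore interior to the normal cone of $C$ at $V_j$, and so is $N_j-(0,1)$. Define
$$ X_j=2V_j-V_{j-1}=V_{j+1}+\varepsilon^2V_j,\qquad X'=V_0-D=X_0-(0,1),\qquad p_j=\frac{X_j-V_{j+1}-N_{j+1}}s, $$
so that $\|p_j\|\le3\varepsilon^3/s$.

The linear map $(u,h)\mapsto u-h(\bar\omega-1)$ has norm at most $2$. Its modulus is at most $1$ on $C$, and equals $\sqrt{1+2\varepsilon^2}\ge1+\varepsilon^2/2$ at $X_j$. Hence $\dist(X_j,C)\ge\varepsilon^2/4$, while $\dist(X',C)\ge1$. The closed balls of radius $r=\varepsilon^2/5$ around $X_0,\dots,X_{n-1},X'$ are thus disjoint from $C$, and they are disjoint from each other. Fix a smooth function $\chi$, supported in the unit ball and equal to $1$ near $0$, and put
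$$ f(x)=\langle p_0,x-X'\rangle\,\chi\!\left(\frac{x-X'}r\right)+\sum_{j=0}^{n-1}\langle p_j,x-X_j\rangle\,\chi\!\left(\frac{x-X_j}r\right). $$
Then $\|\nabla^2f\|=\mathcal O(\varepsilon/s)$, and we fix $n$ so large that $f$ is $L$-smooth.

Let $\beta_1=1$ and $\beta_{k+1}=\lambda_k\beta_k+1$, so that $\beta_k\to\infty$. Given $K$, let $g=\langle D,\cdot\rangle/(s\beta_K)$ on $C$ and $g=\infty$ elsewhere. The minimum of $F$ is attained at a vertex of $C$. Start from $x_0=y_0=V_0+\beta_K^{-1}(\beta_1+\dots+\beta_K)D$. Each $y_{k+1}$ is the projection of $x_k-s\nabla f(x_k)-D/\beta_K$ onto $C$. For $k<K$, induction shows that $x_k\in V_0+\R_+D$ and $y_{k+1}-y_k=-(\beta_{k+1}/\beta_K)D$. Thus $y_K=V_0$ and $x_K=V_0-\lambda_KD$.

For large $K$, both $1/\beta_K$ and $\sup_{k\ge K}(1-\lambda_k)$ are as small as we wish. Then $\nabla f(x_K)=p_0$, and the point to be projected is so close to $V_1+N_1-(0,1)$ that $y_{K+1}=V_1$. Inductively, for $j\ge1$, $x_{K+j}$ is close to $X_j$, the point to be projected is close to $V_{j+1}+N_{j+1}$, and $y_{K+j+1}=V_{j+1}$. Since $\langle D,V_j\rangle$ is periodic and not constant in $j$, the values $F(y_k)$ do not converge.

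\begin{thebibliography}{99}
\bibitem{AP} H. Attouch, J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. \emph{SIAM J. Optim.} 26 (2016), 1824--1834.
\bibitem{AT} A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16 (2006), 697--725.
\bibitem{BBT} H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.} 42 (2017), 330--348.
\bibitem{BT} A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.
\bibitem{BCCH} R. I. Bo\c t, E. Chenchene, E. R. Csetnek, D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025).
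\bibitem{BFN} R. I. Bo\c t, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025).
\bibitem{Dragomir} R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.} 194 (2022), 41--83.
\bibitem{GL} S. Ghadimi, G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. \emph{Math. Program.} 156 (2016), 59--99.
\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).
\bibitem{JR} U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025).
\bibitem{Kovalev} D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136 (2022).
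\bibitem{LL} H. Li, Z. Lin. Accelerated proximal gradient methods for nonconvex programming. \emph{Adv. Neural Inf. Process. Syst.} 28 (2015).
\bibitem{LFN} H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.} 28 (2018), 333--354.
\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23 (2013), 1092--1125.
\bibitem{Sim} C.-K. Sim. A first order algorithm on an optimization problem with improved convergence when problem is convex. Preprint, Optimization Online (2025).
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.} 27 (2017), 1283--1313.
\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008).
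\bibitem{Ushiyama} K. Ushiyama. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. arXiv:2509.09295 (2025).
\bibitem{WP} Z. Wang, J. Peypouquet. Accelerated backward forward method for convex optimization. arXiv:2604.26420 (2026).
\end{thebibliography}

\end{document}
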